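# When Is Nonparametric Regression with Non-Gaussian Errors Asymptotically Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed point, local polynomial $L_p$-norm estimators behave like least squares estimators with a modified error variance. We determine when such a substitution is valid for every inferential purpose. That is, we ask when regression with error density $f$ and a $\beta$-Hölder regression function of $d$ variables is asymptotically equivalent, in Le Cam's sense, to Gaussian white noise. With no regularity assumption on $f$, equivalence holds if and only if the second differences of $\sqrt f$ with step $s$ have $L_2$ norm $o(s^{1+d/(2\beta)})$. Finite Fisher information and $\beta>d/2$ are therefore not enough: Laplace errors require $\beta>d$. For generalized error distributions with shape $p<3/2$, we show that a different Gaussian model, with noise in $d+1$ variables, remains valid beyond this threshold. We also find the critical smoothness at which that model fails.

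## 1. Introduction

Suppose that $n$ independent pairs $(x_i,y_i)\in[0,1]^d\times\mathbb R$ follow the model

$$y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $m$ has Hölder smoothness $\beta$ and the errors have density $f$. A standard alternative to normal errors is the Generalized Error Distribution (GED), which at unit scale has density

$$f(y)\propto\exp(-|y|^p/p),\qquad p>0.$$

Under the GED, local likelihood estimation is local polynomial $L_p$-norm regression. For $p>1$, Tazik, Stafford and Braun (2025) find that this estimator has the leading bias of local least squares, while the error variance is replaced by

$$V_p=\frac{E|\varepsilon|^{2p-2}}{(p-1)^2\,(E|\varepsilon|^{p-2})^2}.$$

They use this fact to borrow a least squares bandwidth and a least squares bias correction, and they ask about higher dimensions. Under the GED, $V_p=1/I$, where $I$ is the Fisher information of $f$. Gains from matching the loss to the errors are also studied by Kao, Xu and Zhang (2024), Compton and Schramm (2026), and Young, Shah and Samworth (2026).

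These results concern particular procedures. The general question is whether (1) is simply a Gaussian problem with variance $1/I$, so that optimal estimators, tests, confidence bands and lower bounds can all be borrowed. This is the question of asymptotic equivalence with white noise.

For normal errors, equivalence holds when $\beta>d/2$ (Brown and Low 1996; Brown et al. 2002; Reiß 2008) and fails otherwise (Brown and Zhang 1998). The closest work for other errors is that of Grama and Nussbaum (2002). They prove equivalence for $d=1$ and an equispaced design under three conditions: $f$ is positive, $\sqrt f$ has $L_2$-smoothness greater than $1+1/(2\beta)$, and an extended score has a moment of order greater than $2(2\beta+1)/(2\beta-1)$. Cai and Zhou (2009) treat the experiment formed by local medians, and Meister and Reiß (2013) obtain a Poisson model for densities with jumps. To our knowledge, no necessary and sufficient condition on $f$ has been published.

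Put $r=\sqrt f$ and

$$\omega(s)=\|r(\cdot+s)-2r+r(\cdot-s)\|_2,\qquad \delta=\frac d{2\beta}.$$

Theorem 3.6 shows that, for every density $f$, every $d$ and every $\beta$, model (1) is asymptotically equivalent to white noise if and only if

$$\omega(s)=o(s^{1+\delta})\qquad\text{as }s\downarrow0.\tag{2}$$

For the GED, condition (2) reads $d/\beta<\min(2p-1,2)$.

Theorem 4.1 describes what happens to the GED model when (2) fails. The cusp of the density then carries information that white noise cannot reproduce. A Gaussian model in the variables $(x,y)$ does reproduce it, up to the critical value

$$\frac d\beta=\tau(p,d):=\min\Big\{2,\ (2p-1)_++\min(2p,1)\,\min\Big(1,\frac{2p+1}{d+1}\Big)\Big\}.\tag{3}$$

This includes the range $p<1/2$, where $I=\infty$ and even a location parameter has nonstandard asymptotics (Prakasa Rao 1968).

Section 2 introduces the models. Section 3 proves the characterization (2), and Section 4 establishes the threshold (3). Section 5 gives examples, and Section 6 concludes.

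## 2. Gaussian Counterparts of the Regression Model

Let $q$ be the design density, and let $\mathcal R_n$ denote the experiment (1). We compare it with the *white noise* experiment $\mathcal W_n(\sigma)$ and the *sheet* experiment $\mathcal S_n$, given respectively by

$$dZ(x)=m(x)\sqrt{q(x)}\,dx+\sigma n^{-1/2}dW(x),$$

$$dZ(x,y)=2\sqrt{q(x)}\,r(y-m(x))\,dx\,dy+n^{-1/2}dW(x,y).$$

Here $W$ is standard Gaussian white noise. We also use the experiment $\mathcal P_n$, in which one observes a Poisson process with intensity $nq(x)f(y-m(x))$.

Write $H(s)=\|r(\cdot-s)-r\|_2$. In both $\mathcal P_n$ and $\mathcal S_n$, the Hellinger affinity between $m$ and $m'$ is

$$\exp\Big(-\frac n2\int H^2(m-m')\,q\Big).\tag{4}$$

Thus $\mathcal S_n$ is the Gaussian model with the same pairwise Hellinger distances as the Poissonized regression.

The Le Cam distance $\Delta(\mathcal E,\mathcal G)$ is the infimum of those $\eta$ for which each experiment can be converted into the other by a parameter-free Markov kernel, with total variation error at most $\eta$ at every parameter value. We write $\mathcal E_n\approx\mathcal G_n$ if $\Delta(\mathcal E_n,\mathcal G_n)\to0$. Two standard facts will be used (Le Cam and Yang 2000; Nussbaum 1996).

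- **(F1)** If versions $\Lambda_\theta,\Lambda'_\theta$ of the two likelihood ratio processes are defined on one probability space, then $\Delta\le\sup_\theta\|\sqrt{\Lambda_\theta}-\sqrt{\Lambda'_\theta}\|_2$.
- **(F2)** The total variation distance between two Poisson processes is at most the $L_2$ distance between their root intensities. For two standard Gaussian shifts, it is at most the distance between their means.

Given a bandwidth $h$ with $1/h$ an integer, we divide $[0,1]^d$ into $D=h^{-d}$ *blocks* and put $k=n/D$. Let $P_l$ be the projection in $L_2(q)$ onto piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on the cubes of side $2^{-l}h$, with $P_{-1}=0$.

Fix a smooth function $0\le\phi\le1$ that is supported in $(-\frac12,\frac12)^d$ and equals 1 on $[-\frac14,\frac14]^d$. Its rescaled copy on block $j$ is $\phi_j$, and the image of the smaller cube is the *plateau* of that block. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

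## 3. Theoretical Properties

We first develop tools for proving equivalence, then tools for disproving it, and combine them in Theorem 3.6. The following assumptions hold throughout.

- **A.1** The $x_i$ are independent with a known density $q$ on $[0,1]^d$, bounded away from zero and infinity.
- **A.2** The $\varepsilon_i$ are independent of each other and of the design, and have a known Lebesgue density $f$.
- **A.3** The function $m$ lies in the Hölder ball $\Sigma(\beta,L)$. That is, its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

By A.1, the kernel of $P_l$ is bounded by $CD2^{ld}$ and vanishes unless both arguments lie in the same cube. Hence the $P_l$ are uniformly bounded in the supremum norm, and $\|m-P_lm\|_\infty\le C(2^{-l}h)^\beta$.

### 3.1 Converting regression data into Gaussian data

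The first lemma is the sample-splitting argument of Nussbaum (1996).

**Lemma 3.1.** *Let $\mathcal G_n$ be $\mathcal W_n(\sigma)$ or $\mathcal S_n$. Let $U_{n,A}$ be sets of functions such that $\sqrt n\sup_{g\in U_{n,A}}\int H^2(g)q\to0$ for each $A$. Call an estimator $\hat m$ with countably many values a pilot if*

$$\lim_{A\to\infty}\limsup_n\sup_mP_m(m-\hat m\notin U_{n,A})=0.$$

*(i) If $\mathcal P_{n/2}$ has a pilot, then $\mathcal R_n\approx\mathcal P_n$.*

*(ii) If $\mathcal G_{n/2}$ also has a pilot, and $\mathcal P_{n/2}\approx\mathcal G_{n/2}$ on the parameter sets $U_{n,A}$ for each $A$, then $\mathcal R_n\approx\mathcal G_n$.*

*The same holds when $m$ ranges over subsets of $\Sigma(\beta,L)$ that depend on $n$.*

*Proof.* (i) Regard $\mathcal P_n$ as two samples with independent Poisson$(n/2)$ sizes $N_1$ and $N_2$. In either $\mathcal R_n$ or $\mathcal P_n$, compute $\hat m$ from the first $N_1$ observations; the event $N_1>n$ is negligible. Pass between the sample sizes $n$ and $N_1+N_2$ by deleting observations or by appending observations simulated under $\hat m$. The conditional squared Hellinger error is at most $|N_1+N_2-n|\int H^2(m-\hat m)q=o_P(1)$.

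(ii) Pass between $\mathcal P_{n/2}\otimes\mathcal P_{n/2}$, $\mathcal P_{n/2}\otimes\mathcal G_{n/2}$ and $\mathcal G_{n/2}\otimes\mathcal G_{n/2}$. At each step, compute the pilot from the factor that is kept. Subtract it from the other factor, which in the sheet means shifting $y$ by $\hat m(x)$. Then apply the kernel for $U_{n,A}$ and add the pilot back. ∎

The next lemma takes the place of the Hungarian construction used in earlier work. Transport along a Gaussian interpolation goes back to Otto and Villani (2000), and was applied to normal approximation by Ledoux, Nourdin and Peccati (2015) and Bonis (2020). Here we move one resolution level at a time, and data that are already Gaussian supply the smoothing.

Let $\mu$ be a probability measure, and let $\mathcal V_0\subset\dots\subset\mathcal V_J$ be finite-dimensional spaces of bounded functions in $L_2(\mu)$. Denote their projections by $\Pi_l$, with $\Pi_{-1}=0$. Let $K_l=\sum e^2$, where the sum runs over an orthonormal basis of $\mathcal V_l$. For $\psi\in\mathcal V_J$, put $\psi_l=(\Pi_l-\Pi_{l-1})\psi$ and $\bar\psi=\max_l|\Pi_l\psi|$.

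**Lemma 3.2.** *Let $\psi$ range over a bounded subset of $\mathcal V_J$. Let $\mathsf P_n$ observe a Poisson process with intensity $ne^\psi\mu$, and let $\mathsf G_n$ be the standard Gaussian shift on $L_2(\mu)$ with mean $\sqrt n\,\psi$. Then, with an absolute constant $C$,*

$$\Delta(\mathsf P_n,\mathsf G_n)\le C\sup_\psi\sum_{i\ge1}\sum_{l=0}^J\Big(\frac n{2^i}\int\psi_l^2\,e^{2\bar\psi}\Big[\min\Big(1,\frac{2^iK_l}n\Big)+\bar\psi^2\Big]d\mu\Big)^{1/2}.\tag{5}$$

*Proof.* We have

$$\Delta(\mathsf P_{2\nu},\mathsf G_{2\nu})\le\Delta(\mathsf P_\nu,\mathsf G_\nu)+\Delta(\mathsf P_\nu\otimes\mathsf G_\nu,\mathsf G_{2\nu}),$$

and $\Delta(\mathsf P_\nu,\mathsf G_\nu)\to0$ as $\nu\to0$. It therefore suffices to bound the last term, for $\nu=n2^{-i}$, by the $i$th summand of (5).

*The interpolation.* Define $\xi(z)\in\mathcal V_J$ by $\langle\xi(z),v\rangle=\nu^{-1/2}v(z)$ for $v\in\mathcal V_J$. Let $\mathsf N$ be a Poisson process with intensity $\nu\mu$, and put $V=\int\xi\,d(\mathsf N-\nu\mu)$. Let $Z$ be an independent standard normal vector in $\mathcal V_J$. With $\vartheta=\sqrt\nu\,\psi$, both experiments have likelihood ratios $e^{\langle\vartheta,U\rangle}/Ee^{\langle\vartheta,U\rangle}$, where $U=V+Z$ and $U=\sqrt2Z$ respectively.

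We join these two vectors by $J+1$ paths. On the $l$th path, for $0\le\lambda\le1$, set

$$M=\Pi_{l-1}+\lambda(\Pi_l-\Pi_{l-1}),\qquad U_\lambda=MV+(2-M^2)^{1/2}Z,\qquad B=M(2-M^2)^{-1/2}.$$

Then $0\preceq B\preceq\Pi_l$ and $\partial_\lambda U_\lambda=(\Pi_l-\Pi_{l-1})(V-BZ)$.

The laws of $U_\lambda$ solve the continuity equation with velocity $b_\lambda(u)=E[\partial_\lambda U_\lambda\mid U_\lambda=u]$. This field is integrable, and it is smooth because the Gaussian component is nondegenerate. For an integrable, locally Lipschitz velocity, the solution of $\partial_\lambda X_\lambda=b_\lambda(X_\lambda)$ with $X_0\sim U_0$ exists almost surely and satisfies $X_\lambda\sim U_\lambda$ (Ambrosio, Gigli and Savaré 2008, Proposition 8.1.8). This coupling does not depend on $\psi$.

Put $\Lambda_\lambda=e^{\langle\vartheta,X_\lambda\rangle}/Ee^{\langle\vartheta,X_\lambda\rangle}$. Differentiation shows that $2\|\partial_\lambda\sqrt{\Lambda_\lambda}\|_2$ is the standard deviation of $\langle\vartheta,b_\lambda(U_\lambda)\rangle$ under the law tilted by $e^{\langle\vartheta,U_\lambda\rangle}$. By (F1), it remains to bound this standard deviation.

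*The variance bound.* We now work under the tilted law, which has the same conditional expectations given $U_\lambda$. The process $\mathsf N$ has intensity $\mu'=\nu e^\chi\mu$, where $\chi=M\psi$ and $|\chi|\le\bar\psi$. The centred vector $\tilde Z=Z-EZ$ is standard normal and independent of $\mathsf N$. We need the $L_2$ norm of

$$E\Big[\int\psi_l\,d(\mathsf N-\mu')-\sqrt\nu\,\langle\psi_l,B\tilde Z\rangle\ \Big|\ U_\lambda\Big].\tag{6}$$

Let $\Omega=\{K_l\le\nu\}$, so that $|B\xi|^2\le K_l/\nu\le1$ on $\Omega$. Put $\Gamma(z)=\exp(\langle B\xi(z),\tilde Z\rangle-|B\xi(z)|^2/2)$. For bounded $F$, the Mecke formula and a Gaussian change of variables give

$$E\Big[F(U_\lambda)\int_\Omega\psi_l\,d(\mathsf N-\mu')\Big]=\int_\Omega\psi_l\,E[F(U_\lambda+M\xi)-F(U_\lambda)]\,d\mu'=E\Big[F(U_\lambda)\int_\Omega\psi_l(\Gamma-1)\,d\mu'\Big].$$

Hence (6) equals $E[T_1+T_2+T_3\mid U_\lambda]$, where

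$$T_1=\int_{\Omega^c}\psi_l\,d(\mathsf N-\mu'),\qquad T_2=\int_\Omega\psi_l\big(\Gamma-1-\langle B\xi,\tilde Z\rangle\big)d\mu',\qquad T_3=\sqrt\nu\,\langle\psi_l(1_\Omega e^\chi-1),B\tilde Z\rangle.$$

The first and third terms satisfy

$$ET_1^2=\nu\int_{\Omega^c}\psi_l^2e^\chi d\mu,\qquad ET_3^2\le\nu\int\psi_l^2\big(1_{\Omega^c}+\bar\psi^2e^{2\bar\psi}\big)d\mu.$$

In $T_2$, the covariance of the bracket at $z$ and $z'$ is $e^w-1-w\in[0,w^2]$, where $w=\langle B^2\xi(z),\xi(z')\rangle$. The inequality $2|ab|\le a^2+b^2$ and the identity $\nu\int\xi\xi^\top d\mu=\mathrm{Id}$ then give

$$ET_2^2\le\nu\int_\Omega\psi_l^2e^{2\chi}|B^2\xi|^2d\mu\le\int_\Omega\psi_l^2e^{2\chi}K_l\,d\mu.$$

These three bounds prove (5). ∎

### 3.2 Obstructions to equivalence

A kernel may mix data from different blocks, so a small global distance does not obviously force much smaller distances within blocks. The next lemma gives two results of this kind. Part (i) is related to the product decision problems of Ray and Schmidt-Hieber (2018). Part (ii) uses the multiplicativity of affinities over convex hulls, due to Le Cam (1986). Square roots of vectors, and of sets of vectors, are taken coordinatewise.

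**Lemma 3.3.** *Let $\mathcal E=\bigotimes_{j\le D}\mathcal E_j$ and $\mathcal G=\bigotimes_{j\le D}\mathcal G_j$, where factor $j$ has its own parameter $\theta_j$ in a finite set. Give the $\theta_j$ independent priors, and suppose that $\Delta(\mathcal E,\mathcal G)<\eta\le1/2$.*

*(i) Let $\Delta_j$ be the supremum, over finite action sets and losses in $[0,1]$, of the absolute difference between the Bayes risks in $\mathcal E_j$ and $\mathcal G_j$. Then $\sum_j\Delta_j\le4\sqrt{\eta D}$.*

*(ii) Let $\pi_j$ be the posterior in $\mathcal E_j$. Let $\mathcal C_j$ be a closed convex cone of nonnegative vectors containing all posteriors of $\mathcal G_j$. Then $\sum_jE\operatorname{dist}^2(\sqrt{\pi_j},\sqrt{\mathcal C_j})\le4\eta$.*

*Proof.* (i) Fix a loss for each factor. Let $T$ be the total loss of the Bayes rules in $\mathcal E$, so that $\operatorname{Var}T\le D/4$. Let $T'=\sum_j\ell_j$ be the total loss of the same rules applied to data simulated from $\mathcal G$.

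Let $\mathcal F$ be generated by the $\mathcal G$-data and the simulation, and let $\rho_j$ be the minimal posterior loss in $\mathcal G_j$. Put

$$T''=\sum_j\big(\ell_j-E[\ell_j\mid\mathcal F]+\rho_j\big)\le T'.$$

The $\theta_j$ are independent given $\mathcal F$, and the $\rho_j$ are independent. Hence $\operatorname{Var}T''\le D/2$.

Couple the variables so that $P(T=T')\ge1-\eta$. Then $X=T''-T$ satisfies $P(X\le0)\ge1-\eta$ and $\operatorname{Var}X\le3D/2$. Cantelli's inequality gives $EX\le\sqrt{3\eta D}$. Since $EX$ is the sum of the differences of the Bayes risks, the claim follows by optimizing the losses and exchanging the experiments.

(ii) Let $a_j$ be the largest affinity between $\pi_j$ and a probability vector in $\mathcal C_j$. Then $1-a_j^2=\operatorname{dist}^2(\sqrt{\pi_j},\sqrt{\mathcal C_j})$.

Given data simulated from $\mathcal G$, the posterior of $\theta$ is a mixture of products of elements of the $\mathcal C_j$. Under such a mixture, the law of $\theta_j$ given $\theta_1,\dots,\theta_{j-1}$ lies in $\mathcal C_j$. Summing successively over $\theta_D,\dots,\theta_1$ shows that the affinity of the mixture with $\bigotimes_j\pi_j$ is at most $\prod_ja_j$.

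The genuine and simulated joint laws of parameter and data have affinity at least $1-\eta$. The Cauchy–Schwarz inequality therefore gives $(1-\eta)^2\le\prod_jEa_j^2$. Taking logarithms completes the proof. ∎

The following lemma adapts the argument of Brown and Zhang (1998).

**Lemma 3.4.** *If $H(s)\le C|s|$ and $\beta\le d/2$, then $\mathcal R_n$ is asymptotically equivalent to neither $\mathcal W_n(\sigma)$ nor $\mathcal S_n$.*

*Proof.* Fix a large $A$ and take $D\sim An$ blocks. Let $m=t\sum_j\theta_j\phi_j$, with independent uniform signs $\theta_j$ and $t=b/\sqrt n$. These functions lie in $\Sigma(\beta,L)$ for a small enough $b=b(A)\le1$. The task is to name an odd number $\nu\sim c_0n$ of blocks and guess a majority of their signs correctly.

In $\mathcal R_n$, with probability tending to one, at least $\nu$ plateaus contain a design point, for some $c_0$ independent of $A$. One observation on a plateau reveals the sign with probability at least $1/2+ct$, because $s\mapsto E\arctan(s+\varepsilon)$ has a positive derivative. The success probability is thus eventually at least $1/2+cb$.

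In either Gaussian experiment, the signs are independent given the data. Their means are $\tanh(\lambda_jZ_j)$, where $Z_j\sim N(\lambda_j\theta_j,1)$ and $\lambda_j^2\le Cb^2/D$. By the Pinsker and Cauchy–Schwarz inequalities, the success probability is at most

$$\tfrac12+\max_j\lambda_j\ E\Big(\nu\sum_jZ_j^4\Big)^{1/4}\le\tfrac12+CbA^{-1/4}.$$

For large $A$ the two probabilities are separated. ∎

From now on, $\mathcal C\subset\mathbb R^5$ is the closed convex cone generated by the geometric vectors $(z^\theta)_{\theta=-2}^2$ with $z>0$. Put

$$\mathbf r(y)=\big(r(y-\theta t)\big)_{\theta=-2}^2,\qquad e_t(y)=\operatorname{dist}\big(\mathbf r(y),\sqrt{\mathcal C}\big).$$

**Lemma 3.5.** *For every density $f$ and every $t>0$, we have $\omega(t)\le\frac14\omega(2t)+C\|e_t\|_2$.*

*Proof.* Write $r_\theta$ for the coordinates of $\mathbf r$. Every $F\in\mathcal C$ satisfies

$$F_0^2\le F_1F_{-1},\qquad F_1-2F_0+F_{-1}\ge0,\qquad F_2-4F_1+6F_0-4F_{-1}+F_{-2}\ge0.\tag{7}$$

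The first inequality implies $(r_0^2-r_1r_{-1})_+\le C(r_{-1}+r_0+r_1)e_t$. Put $s_+=(r_1-r_0)/(r_1+r_0)$ and $s_-=(r_0-r_{-1})/(r_0+r_{-1})$, with $0/0=0$. Then

$$r_0(s_--s_+)=\frac{2r_0(r_0^2-r_1r_{-1})}{(r_0+r_1)(r_0+r_{-1})}\le Ce_t.$$

Let $T=\int(r_1+r_0)^2s_+^4=\int(r_1^2-r_0^2)s_+^3$. Translating one of the two terms gives

$$T=\int r_0^2(s_-^3-s_+^3)\le\tfrac32\int r_0^2(s_-^2+s_+^2)(s_--s_+)_+\le C\sqrt T\,\|e_t\|_2.$$

Consequently, $b=\sum_{\theta=-2}^1(r_{\theta+1}-r_\theta)^2/(r_{\theta+1}+r_\theta)$ satisfies $\|b\|_2\le4\sqrt T\le C\|e_t\|_2$. It also satisfies $\max_\theta(r_\theta-r_0)^2\le C|\mathbf r|\,b$.

Let $v_j=r_j-2r_0+r_{-j}$. We claim that

$$v_1\ge-C(e_t+b),\qquad v_2-4v_1\ge-C(e_t+b).$$

If $r_0<|\mathbf r|/3$, then $\max_\theta|r_\theta-r_0|\ge|\mathbf r|/10$. Hence $|\mathbf r|\le Cb$, and the claim is immediate.

Otherwise, note that the last two inequalities in (7) hold for $F_\theta=r_\theta^2$ up to an error $C|\mathbf r|e_t$. Substitute $r_\theta^2-r_0^2=2r_0(r_\theta-r_0)+O(|\mathbf r|b)$ and divide by $2r_0$ to obtain the claim.

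It follows that $|v_1|\le|v_2|/4+C(e_t+b)$. Taking $L_2$ norms completes the proof. ∎

### 3.3 The characterization

**Theorem 3.6.** *Suppose that A.1 through A.3 hold.*

*(i) If (2) holds, then $I=4\|r'\|_2^2$ is finite and $\mathcal R_n\approx\mathcal W_n(I^{-1/2})$.*

*(ii) If $\mathcal R_n\approx\mathcal W_n(\sigma)$ for some $\sigma\in(0,\infty)$, then (2) holds and $\sigma^2=1/I$.*

*Proof of (i).* Condition (2) forces $\delta<1$. Indeed, $\omega(s)=o(s^2)$ would give $\int\xi^4|\hat r(\xi)|^2d\xi=0$ by Plancherel's identity and Fatou's lemma.

*Step 1: the score.* The difference quotients of $r$ with steps $s$ and $2s$ are at $L_2$ distance $\omega(s)/(2|s|)$. Summing over dyadic steps shows that $r'\in L_2$. It also shows that $\rho_s=r(\cdot-s)-r+sr'$ has norm $o(|s|^{1+\delta})$ as $s\to0$, and norm at most $C|s|^{1+\delta}$ for all $s$.

Let $S=-2r'/r$, noting that $r'=0$ almost everywhere on $\{r=0\}$. Since $r(\cdot\pm s)\ge0$, we have $r|sS|/4\le\max(\rho_s,\rho_{-s})$ wherever $|sS|>4$. Hence $E[S^2;|S|>u]=o(u^{-2\delta})$. Because $\delta<1$,

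$$G(v):=E[S^2\min(1,v^2S^2)]=v^2\int_0^{1/v}2u\,E[S^2;|S|>u]\,du=o(v^{2\delta})$$

as $v\to0$, and $G(v)\le Cv^{2\delta}$ for all $v$.

*Step 2: pilots.* Take $t=n^{-1/(2+2\delta)}$ and $h\asymp t^{1/\beta}$, so that $D/n\asymp t^2$. For a large constant $C_0$, let

$$U_{n,A}=\Big\{g:\ \|g-P_lg\|_\infty\le C_0t2^{-l\beta}\text{ for all }l\ge0,\quad\int e^{3|g|/t}q\le A\Big\}.$$

On this set, $\sqrt n\int H^2(g)q\le CA\sqrt n\,t^2\to0$.

The function $\Phi(s)=E\arctan(s+\varepsilon)$ has bounded derivatives of all orders, and $\Phi'\ge c$ on $[-L,L]$. In $\mathcal P_{n/2}$, estimate $\Phi(m(x))$ by $(2/n)\sum_iP_0(x,x_i)\arctan y_i$, where $P_0(\cdot,\cdot)$ is the projection kernel. The bias is $O(t)$, the variance is $O(t^2)$, and each summand is $O(t^2)$. By the formula for Poisson exponential moments, the error divided by $t$ has bounded exponential moments of every fixed order.

Clip this estimate to $\Phi([-L,L])$, apply $\Phi^{-1}$ and then $P_0$, and round the coefficients. By Jensen's inequality on each block, the resulting piecewise polynomial $\hat m$ satisfies $E\int e^{3|m-\hat m|/t}q\le C$. It is therefore a pilot. In white noise, the rounded linear projection estimator is a pilot for the same reason.

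*Step 3: local equivalence.* The argument is the same for $n$ and $n/2$. Put $\bar S=S1\{|S|\le1/t\}$ and $\mu=q\otimes f$. Uniformly in $s$,

$$\|r(\cdot-s)-re^{s\bar S/2}\|_2\le\|\rho_s\|_2+Ce^{|s|/t}\,t\sqrt{G(t)}=o(n^{-1/2})\,e^{|s|/t}.$$

By (F2), we may replace the Poisson intensity by $ne^{g\bar S}\mu$. The experiment $\mathcal W_n(I^{-1/2})$ is equivalent to the Gaussian shift on $L_2(\mu)$ with mean $\sqrt n\,gS$. There too we may replace $S$ by $\bar S$, since $nt^2G(t)\to0$. In both experiments we may replace $g$ by $P_Jg$, with $J=J_n$ large enough.

Apply Lemma 3.2 with $\mathcal V_l=\{\bar S(y)v(x):v=P_lv\}$ and $\psi=\bar S\,P_Jg$. Writing $w=1+|g|/t$, we have

$$K_l/n\le Ct^22^{ld}\bar S^2,\qquad|\psi_l|\le Ct2^{-l\beta}w|\bar S|,\qquad\bar\psi\le t|\bar S|(w+C_0).$$

Since $\int w^4e^{2w}q\le CA$ and $\sqrt n\,t=t^{-\delta}$, the bound (5) is at most

$$C\sqrt A\sum_{i,l}2^{-i/2-l\beta}\,t^{-\delta}\,G\big(t2^{(i+ld)/2}\big)^{1/2}.$$

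Each term tends to zero and is at most $C2^{-i(1-\delta)/2}2^{-l(\beta-d\delta/2)}$, which is summable. Dominated convergence and Lemma 3.1 prove (i). ∎

*Proof of (ii).* *Step 1: reductions.* Compare the constant functions $0$ and $s_n/\sqrt n$, for any bounded sequence $s_n$. Equivalent experiments have asymptotically equal affinities, so

$$\big(1-\tfrac12H^2(s_n/\sqrt n)\big)^n-e^{-s_n^2/(8\sigma^2)}\to0.$$

Thus $H(s)/|s|\to1/(2\sigma)$, which gives $r'\in L_2$ and $I=\sigma^{-2}$. Lemma 3.4 now gives $\delta<1$.

Take any sequence $t\asymp n^{-1/(2+2\delta)}$. Choose $h\asymp t^{1/\beta}$ so that $t\sum_j\theta_j\phi_j\in\Sigma(\beta,L)$ whenever $\theta_j\in\{-2,\dots,2\}$. On this family the zero function is a pilot. Lemma 3.1(i) then gives $\mathcal P_n\approx\mathcal W_n(\sigma)$, and both experiments are products over blocks.

The white noise likelihood in block $j$ is $\exp(\theta\zeta-c_j\theta^2/2)$, where $\zeta\sim N(c_j\theta_j,c_j)$ and $c_j\asymp kt^2\asymp1$. Choose the prior proportional to $e^{c_j\theta^2/2}$. Every white noise posterior is then geometric and lies in $\mathcal C$. By Lemma 3.3, we can select a block $j=j_n$ whose Poisson posterior $\pi$ satisfies

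$$\Delta_j=o(D^{-1/2}),\qquad E\operatorname{dist}^2(\sqrt\pi,\sqrt{\mathcal C})=o(D^{-1}).\tag{8}$$

*Step 2: the posterior is nearly geometric.* A convex Lipschitz function of the posterior is a uniform limit of finite maxima of linear functions with bounded coefficients. Its expectations in the two block experiments therefore differ by $O(\Delta_j)$.

Apply this to the convex functions $|\pi|^2$ and $|\pi|^2+|\pi_{\theta-1}\pi_{\theta+1}-\pi_\theta^2|$. It gives

$$E|\pi_{\theta-1}\pi_{\theta+1}-\pi_\theta^2|=o(D^{-1/2}),\qquad\theta=-1,0,1.$$

Applying it to $(\kappa-\min_\theta\pi_\theta)_+$ for small $\kappa$ gives $1/\min_\theta\pi_\theta=O_P(1)$. Hence

$$\pi_\theta=\pi_0\,z^\theta\big(1+o_P(D^{-1/2})\big),\qquad\log z=O_P(1).\tag{9}$$

The prior weights are bounded below, so (9) holds under each true value $\theta^*$.

*Step 3: small departures.* Under $\theta^*$, the responses on the plateau have intensity $k'r_{\theta^*}^2(y)$, where $k'\asymp k$. Each such response multiplies the posterior by $(r_\theta^2(y))_\theta$. Let $u(y)$ be the largest absolute second difference of $\theta\mapsto\log r_\theta^2(y)$, with $u=\infty$ if a coordinate vanishes.

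By (9), the points of the block that have zero likelihood for some $\theta$ have total intensity $o(1)$. After they are removed, each second difference of $\log\pi$ is a constant plus a compound Poisson variable. Let $\nu$ be its Lévy measure. This second difference is $o_P(D^{-1/2})$, so the modulus of its characteristic function yields

$$\sup_{0\le s\le1}\int\big(1-\cos(s\sqrt D\,v)\big)\,\nu(dv)\to0.$$

Average over $s$, keep only the plateau, and sum over $\theta^*$. This gives

$$k\int\min(1,Du^2)\,|\mathbf r|^2dy\to0.\tag{10}$$

Let $\mathcal B=\{u>D^{-1/2}\}$. Outside $\mathcal B$ we have $e_t\le Cu|\mathbf r|$, and so $n\int_{\mathcal B^c}e_t^2\to0$.

*Step 4: large departures.* By (10), plateau points with $y\in\mathcal B$ have total intensity $o(1)$. The posterior formed from all other points is independent of them and still satisfies (9).

The probability of exactly one such point, located in $dy$, is $(1-o(1))k'r_{\theta^*}^2(y)\,dy$. Given this event, with probability at least $1/2$,

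$$\pi_\theta\propto r_\theta^2(y)\,z^\theta\big(1+O(D^{-1/2})\big),\qquad|\log z|\le C.$$

Multiplication by $(z^{\theta/2})_\theta$ preserves $\sqrt{\mathcal C}$ and has a bounded condition number. In that case, therefore,

$$e_t^2(y)/|\mathbf r(y)|^2\le C\operatorname{dist}^2(\sqrt\pi,\sqrt{\mathcal C})+C/D.$$

Integrate and sum over $\theta^*$. By (8) and (10), $k\int_{\mathcal B}e_t^2=o(1/D)$.

*Step 5: conclusion.* Steps 3 and 4 give $\|e_t\|_2=o(n^{-1/2})$. The sequence $t\asymp n^{-1/(2+2\delta)}$ was arbitrary, so $\|e_t\|_2=o(t^{1+\delta})$ as $t\downarrow0$. By Lemma 3.5, the locally bounded function $\varphi(t)=\omega(t)/t^{1+\delta}$ satisfies

$$\varphi(t)\le2^{\delta-1}\varphi(2t)+o(1).$$

Since $\delta<1$, iteration gives $\varphi(t)\to0$. ∎

## 4. Generalized Errors Beyond the White Noise Threshold

Let $f$ be the GED density. Its scale can be absorbed into $L$. For $p<2$, the function $r$ is a multiple of a symmetric stable characteristic function, so $\hat r(\xi)\asymp(1+|\xi|)^{-1-p}$.

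Put $\alpha=\min(2p+1,2)$. For $p<3/2$ and bounded $s$, Plancherel's identity gives

$$c|s|^\alpha\le H^2(s)\le C|s|^\alpha\log(2+1/|s|),\qquad\omega^2(s)\asymp|s|^{2p+1}.\tag{11}$$

As $s\downarrow0$, $\omega^2(s)$ has order $s^4\log(1/s)$ for $p=3/2$, and order $s^4$ for $p>3/2$. By Theorem 3.6, white noise equivalence holds exactly when $d/\beta<\min(2p-1,2)$.

When $p<3/2$, the number $\tau(p,d)$ in (3) is strictly larger than this threshold.

**Theorem 4.1.** *Suppose that A.1 through A.3 hold with GED errors and $0<p<3/2$.*

*(i) If $d/\beta<\tau(p,d)$, then $\mathcal R_n\approx\mathcal S_n$.*

*(ii) If $d/\beta>\tau(p,d)$, then $\mathcal R_n\not\approx\mathcal S_n$.*

In the proof we put $a=\min\{1,(2p+1)/(d+1)\}$, and $\preccurlyeq$ denotes inequality up to a factor $C(\log n)^C$. For an amplitude $t$ and a bandwidth $h\asymp t^{1/\beta}$, put $N=kt$. This is the order of the number of errors in a block that fall within $t$ of the cusp. Note that $\tau\le2\min(p,1)$, and that

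$$nt^{2p+1}N^{-a}\asymp t^{(2p-1)_++a\min(2p,1)-d/\beta}\qquad\text{when }t=n^{-1/(\alpha+d/\beta)}.\tag{12}$$

*Proof of (i).* Take $t$ as in (12), so that $kt^\alpha\asymp1$. Let

$$U_{n,A}=\{g:\ \|g\|_\infty\le t\log^2n,\quad\|g-P_lg\|_\infty\le C_0t2^{-l\beta}\text{ for all }l\ge0\}.$$

Since $d/\beta<\alpha$, the Hellinger condition of Lemma 3.1 holds. We shall use the elementary bound

$$\big||y|^p-|y-s|^p\big|\le C|s|(|y|+|s|)^{p-1}.\tag{13}$$

*Step 1: pilots.* In each block, maximize the likelihood over a $t$-net of the polynomials of degree at most $\lceil\beta\rceil-1$ that are bounded by $L+1$. The net has at most $n^C$ elements. In $\mathcal P_{n/2}$, this estimator is a discretized local polynomial $L_p$-norm fit.

Let $v$ be an element of the net within $Ct$ of $m$. Under $v$, the probability that another element $v'$ is selected is at most their affinity. By (4), (11) and the equivalence of norms on polynomials, this is at most $\exp(-ck\|v-v'\|_\infty^\alpha)$.

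By (11) and (13), the block likelihood ratio of $m$ to $v$ has second moment at most $\exp(Ckt^\alpha\log n)\le n^C$, in both experiments. The Cauchy–Schwarz inequality and a union bound give $\|\hat m-m\|_\infty\le t\log^2n$ with probability tending to one.

*Step 2: an expansion in $x$ and $y$.* Put $Y=\lceil(\log n)^{2/p}\rceil$ and

$$\Psi_s(y)=p^{-1}(|y|^p-|y-s|^p)1\{|y|\le Y\},\qquad\psi(x,y)=\Psi_{g(x)}(y).$$

The region $|y|>Y$ is negligible by (F2). With $\mu=q\otimes f$, we may therefore take the Poisson intensity to be $ne^\psi\mu$, and the sheet to be the shift on $L_2(\mu)$ with mean $2\sqrt n(e^{\psi/2}-1)$. By (13),

$$\|\psi\|_\infty^2\ n\!\int\psi^2d\mu\preccurlyeq t^{2\min(p,1)}D\le n^{-c}.\tag{14}$$

Hence the Gaussian mean may be replaced by $\sqrt n\,\psi$.

Let $Q_j$ be the projection in $L_2(f)$ onto piecewise linear functions on the partition of $[-Y,Y]$ into intervals of length $2^{-j}/Y$, with $Q_{-1}=0$. The density $f$ varies by a bounded factor on each interval. Thus the $Q_j$ are uniformly bounded in the supremum norm and in $L_2(dy)$. Below, $\|\cdot\|$ denotes the norm of $L_2(dy)$ or $L_2(q\,dx\,dy)$. Write $\dot P_l=P_l-P_{l-1}$ and $\dot Q_j=Q_j-Q_{j-1}$.

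Consider the $i$th interval from $s$, of length $\lambda$. On it, the mean error of linear approximation to $|y-s|^p$ is at most $C\lambda^p(1+i)^{p-2}$. For the derivative in $s$, it is at most $C\lambda^{p-1}(1+i)^{p-3}$. Both sequences are square summable, so

$$\|\dot Q_j\Psi_s\|\preccurlyeq2^{-j(p+1/2)},\qquad\|\dot Q_j(\Psi_s-\Psi_{s'})\|\preccurlyeq2^{-j(p+1/2)}\min(1,2^j|s-s'|).\tag{15}$$

Next, on an interval of length $\rho$ with midpoint $s_0$, the map $s\mapsto\Psi_s$ is within $C\rho^{p+1/2}$ of an affine map. To see this, use the first-order Taylor expansion at $s_0$ where $|y-s_0|>\rho$, and the value at $s_0$ elsewhere.

Put $\tilde g=P_{l-1}g$. For $l\ge1$, its oscillation on each cube of level $l-1$ is $\preccurlyeq t2^{-l}$. For $\beta>1$ this follows from Markov's inequality for the polynomials $\dot P_ig$, and for $\beta\le1$ the oscillation is zero. Since $\dot P_l$ annihilates affine functions of $\tilde g$ on these cubes,

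$$\|\dot P_l\Psi_{\tilde g}\|\preccurlyeq(t2^{-l})^{p+1/2}.$$

For $l=0$ this holds because $\Psi_{\tilde g}=0$.

Now write $\psi=\Psi_{\tilde g}+(\Psi_g-\Psi_{\tilde g})$, $u=2^{-l}$ and $v=2^{-j}/t$. Combining the last bound with (15) gives

$$\|\dot P_l\dot Q_j\psi\|^2\preccurlyeq t^{2p+1}\big\{\min(u,v)^{2p+1}+v^{2p-1}\min(v,u^\beta)^2\big\}.\tag{16}$$

*Step 3: application of Lemma 3.2.* Let $\mathcal V_e$ be the sum of the ranges of $\dot P_l\dot Q_j$ over $ld+j\le e$, for $e\le J=\lceil C\log n\rceil$. By (16), $\|\psi-\Pi_J\psi\|\le1/n$ if $C$ is large. Also $\bar\psi\preccurlyeq\|\psi\|_\infty$, which tends to zero polynomially. We may therefore replace $\psi$ by $\Pi_J\psi$, and (14) controls the terms of (5) that contain $\bar\psi^2$.

When $e=ld+j$, we have $f(y)K_e/n\preccurlyeq1/(Nu^dv)$. The sums in (5) contribute only logarithmic factors. Hence the square of the remaining part of (5) is

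$$\preccurlyeq\max_{l,j}\ n\|\dot P_l\dot Q_j\psi\|^2\min\Big(1,\frac1{Nu^dv}\Big).\tag{17}$$

We bound the terms in braces in (16) as follows.

- The first term is at most $(u^dv)^a$, because $a(d+1)\le2p+1$.
- If $v\le1$, put $w=\min(v,u^\beta)$. The second term is $v^{2p-1}w^2\le v^aw^{ad/\beta}\le(u^dv)^a$. Here we used $ad/\beta\le2$ and $a(1+d/\beta)\le2p+1$.
- If $1<v\le1/t$, the second term divided by $u^dv$ is at most $v^{2p-2}\le\max(1,t^{2-2p})$.

Thus (17) is $\preccurlyeq nt^{2p+1}N^{-a}+Dt^2$. By (12), both terms tend to zero polynomially. Lemma 3.1 completes the proof. ∎

The lower bound rests on a counting argument. A Poisson block is described by about $N$ numbers, whereas the sheet has independent fluctuations at all scales. The obstruction resembles the one found by Beck (1985) for Gaussian approximation of multivariate empirical processes.

*Proof of (ii).* If $\tau=2$, then $p\ge1$ and Lemma 3.4 applies. Otherwise we may pass to a smoother Hölder ball inside $\Sigma(\beta,L)$ and assume that $\tau<d/\beta<\alpha$.

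*Step 1: the subfamily.* Take

$$t=n^{-1/(\alpha+d/\beta)}/\log n\quad\text{if }a<1,\qquad t=n^{-1/(1+d/\beta)}\quad\text{if }a=1,$$

and $h\asymp t^{1/\beta}$. In both cases,

$$N\ge c,\qquad kt^\alpha\log n\to0,\qquad nt^{2p+1}N^{-(2p+1)/(d+1)}\ge n^c.$$

Define $u$ and $\gamma$ by $u^{-(d+1)}=Nn^\eta$ and $\gamma^2=c_1k(ut)^{2p+1}$, where $\eta,c_1>0$ are small. Then $\gamma\to0$ and $D\gamma^2\to\infty$.

On a block rescaled to $[-\frac12,\frac12]^d$, use the functions

$$m_\theta(x)=t(\theta_0+\theta'\cdot x)\phi(x),\qquad\theta=(\theta_0,\theta')\in u\mathbb Z^{d+1}\cap(0,1]^{d+1}.$$

For a suitable constant in $h$, their sums over blocks lie in the Hölder ball. Fix a large integer $R$. Give $\theta$ the uniform prior on $M\asymp u^{-(d+1)}$ disjoint *runs*, each consisting of $2R+1$ consecutive grid points in the $\theta_0$ direction.

Since $d/\beta<\alpha$, Lemma 3.1(i) with the zero pilot gives $\mathcal R_n\approx\mathcal P_n$ on this family. We shall prove that $\Delta_j\ge c\gamma$ in every block. As $D\gamma^2\to\infty$, Lemma 3.3(i) then excludes $\mathcal P_n\approx\mathcal S_n$.

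An action is a vector $s\in\{\pm1\}^M$. When $\theta$ is point $i\in\{0,\dots,2R\}$ of run $b$, the gain is $s_b(-1)^i\binom{2R}i$. Let $\Lambda_\theta$ be the likelihood ratio in the sheet block with respect to $m=0$, and let $X_b$ be its difference of order $2R$ along run $b$. The Bayes gain with action set $\mathcal T$ is

$$\frac1{(2R+1)M}\,E_0\max_{s\in\mathcal T}\sum_bs_bX_b.\tag{18}$$

*Step 2: the differences are small.* The inequality $|\sin^2(ix)-i^2\sin^2x|\le C_i\sin^4x$ and Plancherel's identity give $H^2(is)=i^2H^2(s)+O(\omega^2(s))$. By (4) and (11), two points at distance $i$ along a run satisfy

$$E_0\sqrt{\Lambda_\theta\Lambda_{\tilde\theta}}=e^{-\kappa i^2}+O(\gamma^2),\qquad0\le\kappa\le Cu^\alpha.$$

A difference of order $R$ of $\sqrt\Lambda$ therefore has squared $L_2$ norm at most $C(\kappa^R+\gamma^2)$. For large $R$ this is at most $C\gamma^2$. The Leibniz rule for differences of $\sqrt\Lambda\cdot\sqrt\Lambda$ now gives $E_0|X_b|\le C\gamma$.

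*Step 3: the sheet contains independent noise of the same size.* Given real coefficients $w_\theta$, set $w_{\mathbf 0}=-\sum w_\theta$ at the origin of the grid. Restricting to the plateau and using Plancherel's identity in $y$,

$$\operatorname{Var}_0\sum_\theta w_\theta\log\Lambda_\theta\ge ck\int_{[-1/4,1/4]^d}\int|\hat r(\xi)|^2\Big|\sum_\theta w_\theta e^{\mathrm i\xi t(\theta_0+\theta'\cdot x)}\Big|^2d\xi\,dx.$$

Substitute $\zeta=\xi ut(1,x)$ and keep the period cube $[4\pi,6\pi]\times[-\pi,\pi]^d$. On it, $|\hat r|^2d\xi\,dx\asymp(ut)^{2p+1}d\zeta$. By Parseval's identity, the variance is at least $\gamma^2\sum w_\theta^2$ if $c_1$ is small.

We can therefore represent $\Lambda_\theta=\Lambda'_\theta e^{\gamma Z_\theta}$, where the $Z_\theta$ are independent standard normal variables that are independent of $\Lambda'$. Let the subscript $b$ refer to the first point of run $b$. Then

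$$X_b=X_b^\circ+\Lambda_b'(e^{\gamma Z_b}-1),$$

where $(X_b^\circ,\Lambda'_b)_b$ is independent of $(Z_b)_b$.

Uniformly in $b$, we have $\Lambda_b'\to1$ in probability, because $kt^\alpha\log n\to0$. Step 2 then gives $X_b^\circ=O_P(\gamma)$. With probability at least $1/2$, therefore, at least half of the runs satisfy $\Lambda_b'\ge1/2$ and $|X_b^\circ|\le C\gamma$.

Conditionally, the corresponding $X_b$ are independent, and each of the events $X_b>\gamma$ and $X_b<-\gamma$ has probability at least $c$. A fixed action $s$ thus has $s_bX_b<-\gamma$ for at least $cM$ runs, except with probability $e^{-cM}$. By a union bound, restricting the actions to any set with $\log|\mathcal T|=o(M)$ lowers (18) by at least $c\gamma$.

*Step 4: few actions suffice in the Poisson block.* Call a point *near* if $|y|\le(2+d)t$. Outside an event of probability $O(1/n)$, the block has at most $n$ points, all satisfy $|y|\le n$, and at most $C(N+\log n)$ are near.

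For the other points, $|m_\theta(x)/y|\le1/2$. By the binomial series, their total log-likelihood is within $1/n$ of a polynomial in $\theta$ of degree $C\log n$, with coefficients bounded by $n^C$. Round these coefficients, and the coordinates of the near points, to accuracy $n^{-C}$. This determines the whole log-likelihood to within $O(1/n)$, using $\preccurlyeq N$ bits.

Let $\mathcal T$ contain one optimal action for each rounded likelihood. Then $\log|\mathcal T|\preccurlyeq N$, so $\log|\mathcal T|=o(M)$. Restricting to $\mathcal T$ lowers the Poisson Bayes gain by only $O(1/n)=o(\gamma)$, while it lowers the Gaussian gain by at least $c\gamma$. For one of the two action sets, the Bayes gains must therefore differ by at least $c\gamma$. Hence $\Delta_j\ge c\gamma$. ∎

## 5. Examples

**Twice differentiable regression functions.** The case $\beta=2$ is the usual setting for local linear $L_p$-norm regression. Table 1 gives the resulting ranges of the GED shape parameter.

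| Dimension | Equivalent to white noise | Equivalent to the sheet but not to white noise | Equivalent to neither |
|---|---|---|---|
| $d=1$ | $p>3/4$ | $(\sqrt5-1)/4<p\le3/4$ | $p<(\sqrt5-1)/4$ |
| $d=2$ | $p>1$ | $5/8<p\le1$ | $p<5/8$ |
| $d=3$ | $p>5/4$ | $9/10<p\le5/4$ | $p<9/10$ |

*Table 1. Gaussian equivalence under GED errors when $\beta=2$.*

In one and two dimensions, the substitution of $V_p$ for the error variance thus extends to all decision problems with bounded loss, throughout the range $p>1$ of Tazik, Stafford and Braun (2025). In two dimensions this range is exact. In three dimensions the extension fails for $1<p\le5/4$, although the pointwise variance formula is still finite.

**Laplace errors.** Here the score is bounded and the density is log-concave. Nevertheless, white noise equivalence holds if and only if $\beta>d$. The sheet remains equivalent when $\beta>d\max\{1/2,(d+1)/(d+4)\}$.

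**Other errors.** For normal, logistic and Student errors, including the Cauchy distribution, $r''\in L_2$ and (2) reduces to $\beta>d/2$. For gamma errors with shape $\kappa$, it reduces to $d/\beta<\min(\kappa-2,2)$. Uniform and triangular errors have $I=\infty$, so they satisfy (2) for no $\beta$.

## 6. Conclusion and Future Directions

Whether non-Gaussian regression can be treated as white noise is decided by one condition, which links the smoothness of the root error density to the smoothness and dimension of the regression function. The condition is necessary and sufficient, including at its endpoint, and it involves no separate moment or positivity assumption. For generalized errors with $p<3/2$, there is a further range in which the problem is still Gaussian, provided that the noise is also indexed by the response.

We have not settled the boundary case $d/\beta=\tau(p,d)<2$ of Theorem 4.1. Our results also assume a random design and a known error density. It would be useful to treat fixed designs, to allow $p$ to be estimated, and to characterize equivalence with the sheet for arbitrary error densities.

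## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Beck, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* 70, 289–306.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178, 827–860.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* 30, 688–707.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 279–287.

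Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.* 37, 3204–3235.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* 11, 1–36. arXiv:2412.14800.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Conference on Learning Theory*.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 256–306.

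Meister, A. and Reiß, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* 155, 201–229.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 361–400.

Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* 39, 76–87.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* 1, 101–170.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36, 1957–1982.

Tazik, L., Stafford, J. and Braun, J. (2025). Local polynomial $L_p$-norm regression. arXiv:2504.18695.

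Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
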